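\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\f}{\mathsf{f}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\inner}[2]{\langle #1 , #2 \rangle}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\fro}[1]{\| #1 \|_{\textnormal{F}}}

\title{Which geometries admit an equivalence between rank constraints and low-rank factorizations?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ha, Liu and Barber proved that second-order stationary points of a low-rank factorization are fixed points of projected gradient descent. We ask for which mirror maps $\phi$ this remains true of projected mirror descent. Equivalently, we ask which strongly convex losses $\phi(X)-\inner{M}{X}$ have no spurious local minima under a rank constraint, whatever the data $M$. At every rank, we show that this global property is equivalent to a pointwise identity in the second and third derivatives of $\phi$. At rank one we solve the identity: each sublevel set of the optimal value function must be a spectral norm ball, with a center and bases that may vary with the level. At higher ranks the solutions contain arbitrary functions of many variables. As an application, among exponential families with unrestricted natural parameter, only Gaussians with proportional covariances give a PCA problem that is free of spurious local minima.
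\end{abstract}

\section{Introduction}

Our subject is the problem
\begin{equation}\label{eqn:problem}
\min_{X\in\R^{m\times n}}\big\{\f(X):\rank(X)\leq r\big\},\qquad 1\leq r<\min\{m,n\}.
\end{equation}
It can be attacked by minimizing $\g(A,B)=\f(AB^\top)$ over factors with $r$ columns, or by projected gradient descent (PGD) on $X$. \citet{hlb} linked the two methods by showing that each second-order stationary point (SOSP) of $\g$ gives a fixed point of PGD, at any step size up to the inverse local smoothness of $\f$.

The two sides of this link are of different kinds. The SOSPs of $\g$ are defined without reference to a metric, whereas PGD uses the Frobenius norm. One can replace that norm by the Bregman divergence $D_\phi(Y,X)=\phi(Y)-\phi(X)-\inner{\nabla\phi(X)}{Y-X}$ of a convex function $\phi$ adapted to $\f$ \citep{bbt,lfn}. The result is projected mirror descent (PMD),
\begin{equation}\label{eqn:pmd}
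X\leftarrow\argmin_{\rank(Y)\leq r}\big\{\eta\inner{\nabla\f(X)}{Y-X}+D_\phi(Y,X)\big\}.
\end{equation}
For which $\phi$ are SOSPs still fixed points?

\subsection{Comparing Euclidean and non-Euclidean geometries}

A step of PMD minimizes a \emph{tilt} of $\phi$, that is, a function
\[\f_M(X)=\phi(X)-\inner{M}{X},\]
with $M=\nabla\phi(X)-\eta\nabla\f(X)$. We call $\phi$ \emph{benign at rank $r$} if, for every $M$, all SOSPs of the factorized tilt are global minimizers. This is exactly the property that the equivalence requires. It compares points that are far apart, but our main result shows that it can be decided locally:
\begin{quote}
A mirror map is benign if and only if no tilt has a degenerate saddle of the simplest kind, with one flat direction and a nonzero cubic term along it. In particular, if the SOSPs of all tilts are local minima, then they are global minima.
\end{quote}
We then study the mirror maps that satisfy this condition.
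\begin{itemize}
\item Section~\ref{sec:solutions} describes all of them at rank one. They need not be orthogonally invariant in any basis. It also shows that higher ranks are far more flexible: any small, compactly supported perturbation of the squared norm on rank-$k$ matrices extends to a mirror map that is benign at all ranks above $k$.
\item Section~\ref{sec:appl} treats exponential family PCA. Logistic, Poisson and softmax models all have spurious local minima at every rank, for data arbitrarily close to the null model.
\end{itemize}

\subsection{Notation}
A \emph{mirror map} is a $C^\infty$ function $\phi$ on $\R^{m\times n}$ with $\nabla^2\phi\succeq\alpha I$ for some $\alpha>0$. Affine terms do not affect $D_\phi$, so we assume $\phi(0)=0$ and $\nabla\phi(0)=0$. The convex conjugate $\phi^*$ is smooth, and $\nabla\phi^*=(\nabla\phi)^{-1}$. We write $\norm{\cdot}$ for the spectral norm, $|\cdot|$ for the Euclidean norm of a vector, $\sigma_1\geq\sigma_2\geq\cdots$ for singular values, $X^\dagger$ for the pseudoinverse, and $\Proj_r(M)$ for any rank-$r$ truncated SVD of $M$. A fixed point of \eqref{eqn:pmd} is an $X$ that belongs to the set of minimizers.

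\section{Main result}

\subsection{Preliminaries: stationary points and folds}

Let $X$ have rank $r$. The normal space to the rank-$r$ manifold at $X$ is $\mathcal{N}_X=\{G:G^\top X=0,\ GX^\top=0\}$, and the tangent space $\mathcal{T}_X$ is its orthogonal complement. In SVD coordinates, where $X=\textnormal{diag}(\Sigma,0)$, the manifold has the chart
\begin{equation}\label{eqn:chart}
\xi=\begin{pmatrix}E&D\\C&0\end{pmatrix}\in\mathcal{T}_X\quad\longmapsto\quad\begin{pmatrix}\Sigma+E&D\\C&C(\Sigma+E)^{-1}D\end{pmatrix}.
\end{equation}
The point $X$ is critical for $\f_M$ when $G=\nabla\phi(X)-M$ lies in $\mathcal{N}_X$. In the chart, $\f_M$ then equals $\f_M(X)+\frac12\dd_2(\xi)+\frac16\dd_3(\xi)+O(\fro{\xi}^4)$, where
\begin{align*}
\dd_2(\xi)&=\nabla^2\phi(X)(\xi,\xi)+2\inner{G}{\xi X^\dagger\xi},\\
\dd_3(\xi)&=\nabla^3\phi(X)(\xi,\xi,\xi)-6\inner{G}{\xi X^\dagger\xi X^\dagger\xi}.
\end{align*}
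Since $\inner{G}{X}=0$, the critical value is
\begin{equation}\label{eqn:value}
\f_M(X)=-\phi^*(\nabla\phi(X)).
\end{equation}

We use the main theorem of \citet{hlb} in the following form. If $(A,B)$ is a SOSP of $\g$ and $X=AB^\top$, then $G=\nabla\f(X)$ satisfies $G^\top X=0$, $GX^\top=0$, and
\begin{equation}\label{eqn:hlb}
\norm{G}\leq\norm{\nabla^2\f(X)}\,\sigma_r(X).
\end{equation}
For a tilt, a pair with $\rank(AB^\top)<r$ is therefore a SOSP exactly when $G=0$, and it is then a global minimizer. When $\rank(AB^\top)=r$, the product map is a submersion onto the manifold, so the pair is a SOSP exactly when $G\in\mathcal{N}_X$ and $\dd_2\succeq0$. In both cases the choice of factors is irrelevant, and we call $X$ itself a SOSP of $\f_M$.

A SOSP of rank $r$ is \emph{nondegenerate} if $\dd_2\succ0$. It is a \emph{fold} if the kernel of $\dd_2$ is a line on which $\dd_3$ does not vanish identically. Neither notion depends on the chart. A fold is not a local minimum.

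\begin{lemma}\label{lem:shrink}
Let $X$ be a rank-$r$ SOSP of $\f_M$ with gradient $G$, and let $M_\tau=\nabla\phi(X)-\tau G$. For $0\leq\tau<1$, $X$ is a nondegenerate local minimum of $\f_{M_\tau}$. If $X$ is a fold, then any neighborhood of $X$ contains a rank-$r$ matrix $Y$ with $\f_{M_\tau}(Y)<\f_{M_\tau}(X)$ for all $\tau$ near $1$.
\end{lemma}
\begin{proof}
The Hessian for $M_\tau$ is $\tau\dd_2+(1-\tau)\nabla^2\phi(X)\succ0$. At a fold, choose a nearby $Y$ with $\f_M(Y)<\f_M(X)$ and use continuity in $\tau$.
\end{proof}

\begin{lemma}\label{lem:compact}
Let $\phi_j\to\phi$ in $C^2$ on compact sets, with a common $\alpha$, and let $M_j\to M$. If $X_j$ is a SOSP of $\phi_j-\inner{M_j}{\cdot}$, then a subsequence converges to a SOSP of $\f_M$.
\end{lemma}
\begin{proof}
The identity $\inner{\nabla\phi_j(X_j)-M_j}{X_j}=0$ gives $\alpha\fro{X_j}\leq\fro{M_j}$, so a subsequence converges. If the limit has rank $r$, the stationarity conditions pass to it. Otherwise its gradient vanishes by \eqref{eqn:hlb}.
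\end{proof}

\subsection{Characterization of benign mirror maps}

\begin{theorem}\label{thm:main}
Let $\phi$ be a mirror map and $1\leq r<\min\{m,n\}$. The following are equivalent.
\begin{enumerate}
\item[(a)] For every twice-differentiable $\f$ and every SOSP $(A,B)$ of $\g$, the matrix $X=AB^\top$ is a fixed point of PMD at each step size $\eta>0$ such that
\[\eta\nabla^2\f(X)(\xi,\xi)\leq\nabla^2\phi(X)(\xi,\xi)\quad\textnormal{for all }\xi=AB_1^\top+A_1B^\top.\]
\item[(b)] For every $M$, every SOSP of $\f_M$ is a global minimum; that is, $\phi$ is benign.
\item[(c)] For every $M$, every local minimum of $\f_M$ is a global minimum.
\item[(d)] For every $M$, every SOSP of $\f_M$ is a local minimum.
\item[(e)] No tilt has a fold. That is, whenever $\rank(X)=r$, $G\in\mathcal{N}_X$, and $\dd_2\succeq0$ has kernel $\R\xi$,
\[\nabla^3\phi(X)(\xi,\xi,\xi)=6\inner{G}{\xi X^\dagger\xi X^\dagger\xi}.\]
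\end{enumerate}
Here all minima are taken over matrices of rank at most $r$.
\end{theorem}

For $\phi=\frac12\fro{\cdot}^2$, statement (a) is the equivalence of \citet{hlb}. As in that case, it yields optimality guarantees. If $\phi$ is benign and $\mu\nabla^2\phi\preceq\nabla^2\f\preceq\beta\nabla^2\phi$ with $\beta>0$, then taking $\eta=1/\beta$ shows that every SOSP satisfies $\f(X)\leq\f(Y)+(\beta-\mu)D_\phi(Y,X)$ for all $Y$ of rank at most $r$.

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{The direct implications}
Taking $\f=\f_M$ and $\eta=1$ shows that (a) implies (b). For the converse, put $M=\nabla\phi(X)-\eta\nabla\f(X)$. The Hessian of $\g$ in the direction $(A_1,B_1)$ is $2\inner{\nabla\f(X)}{A_1B_1^\top}+\nabla^2\f(X)(\xi,\xi)$. At $X$, the tilt $\f_M$ has the same gradient as $\eta\f$ and at least the same curvature along each $\xi$. So $X$ is a SOSP of $\f_M$, and (b) makes it a fixed point.

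Local minima are SOSPs, so (b) implies (c). Clearly (b) implies (d), and (d) implies (e). By Lemma~\ref{lem:shrink}, (c) implies (e).

\subsubsection{Without folds, every SOSP is global}
Assume (e), and let $d=mn$. Let $\mathcal{Z}$ be the set of $M$ for which $\f_M$ has a SOSP that is degenerate or has rank below $r$. It is closed by Lemma~\ref{lem:compact}.

\paragraph{Step 1: $\mathcal{Z}$ has zero $(d-1)$-dimensional Hausdorff measure.}
The matrices of rank below $r$ have codimension at least four, and so does their image under $\nabla\phi$. It remains to treat degenerate SOSPs of rank $r$.

Let $\mathcal{B}=\{(X,G):\rank(X)=r,\ G\in\mathcal{N}_X\}$, a manifold of dimension $d$, and define
\[\Phi(X,G)=\nabla\phi(X)-G,\qquad
\gamma(X,G)=\max_{0\neq\xi\in\mathcal{T}_X}\frac{-2\inner{G}{\xi X^\dagger\xi}}{\nabla^2\phi(X)(\xi,\xi)}.\]
The function $\gamma$ is locally Lipschitz, positively homogeneous in $G$, and positive for $G\neq0$. The degenerate SOSPs form the set $\{\gamma=1\}$. This set is the image of the $(d-1)$-manifold $\{(X,G)\in\mathcal{B}:\fro{G}=1\}$ under the locally Lipschitz map $\pi(X,G)=(X,G/\gamma(X,G))$. By Rademacher's theorem and the area formula \citep{eg}, it suffices to show that the derivative of $\Phi\circ\pi$ has rank at most $d-2$ wherever $\pi$ is differentiable.

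Take such a point, with image $(X,G)$. There is a nonzero $\xi\in\ker\dd_2$ with $\dd_3(\xi)=0$. If the kernel is a line, this is (e). If it is larger, the odd function $\dd_3$ has a zero on its unit sphere.

Write $F(x,M)$ for $\f_M$ in the chart \eqref{eqn:chart} at $X$. Locally, $\mathcal{B}$ is the set $\{(x,M):\partial_xF=0\}$, cut out transversally, and $\Phi$ is the projection to $M$. Thus $(\xi,0)$ is tangent to $\mathcal{B}$ at $(X,G)$ and is killed by $\Phi'$. Consider the smooth function $e=\partial_x^2F(x,M)(\xi,\xi)$ on $\mathcal{B}$. Its derivative $e'$ at $(X,G)$ has three properties.
\begin{itemize}
\item It is nonzero, since $e(X,\tau G)=(1-\tau)\nabla^2\phi(X)(\xi,\xi)$.
\item It vanishes on the range of $\pi'$, since $e\circ\pi\geq0$ with equality at our point.
\item It vanishes on $(\xi,0)$, where its value is $\dd_3(\xi)$.
\end{itemize}
So the range of $\pi'$ lies in a $(d-1)$-dimensional space on which $\Phi'$ is not injective. This proves the rank bound.

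\paragraph{Step 2: the number of SOSPs is constant outside $\mathcal{Z}$.}
By Lemma~\ref{lem:compact} and the implicit function theorem, this number is finite and locally constant on $\R^d\setminus\mathcal{Z}$. That set is connected. Indeed, by Step 1, the radial projection of $\mathcal{Z}$ from any point outside it is a null subset of the sphere. Any two such points are therefore joined to a common third point by segments that avoid $\mathcal{Z}$.

\paragraph{Step 3: the number is one.}
Taking $M=\nabla\phi(X)$ with $X$ of low rank does not settle this, since even noiseless problems can have spurious minima. We instead look near $M=0$, using the following lemma (proved in Appendix~\ref{app:proofs}).

\begin{lemma}\label{lem:origin}
If $\phi$ has no folds at rank $r$, then $\phi_0(X)=\frac12\nabla^2\phi(0)(X,X)$ is benign at rank $r$.
\end{lemma}

In particular $\phi_0$ has no folds, so Step 1 applies to it. Its optimal value is concave in $M$, hence differentiable almost everywhere, and at a point of differentiability the global minimizer is unique. So for some $M_1$, the tilt of $\phi_0$ has exactly one SOSP, which is nondegenerate.

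As $\epsilon\to0$, the maps $\phi_\epsilon(X)=\epsilon^{-2}\phi(\epsilon X)$ converge to $\phi_0$ with all derivatives on compact sets. By Lemma~\ref{lem:compact} and the implicit function theorem, the tilt of $\phi_\epsilon$ by $M$ has exactly one SOSP when $\epsilon$ is small and $M$ is near $M_1$. After rescaling, an open set of tilts of $\phi$ has exactly one SOSP.

By Step 2, for every $M\notin\mathcal{Z}$ the only SOSP is the global minimizer. Finally, let $(X,G)$ be any rank-$r$ SOSP. By Lemma~\ref{lem:shrink} it is a limit of nondegenerate ones. At those points $\Phi$ is a local diffeomorphism, so we may perturb them to have images outside $\mathcal{Z}$. Global optimality passes to the limit, which proves (b).\qed

\subsection{Comparison to related work}

The sharpest landscape guarantees under restricted strong convexity, such as those of \citet{zhang} and \citet{mz}, compare SOSPs with a low-rank exact or approximate solution of a convex problem. Here $M$ is arbitrary, so the rank constraint is typically active and the gradient need not be small.

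The closest work is that of \citet{tkb}. They observe that, for the Frobenius norm, the data with degenerate critical points form a set of codimension two, which cannot separate the data space. They also show by examples that perturbed quadratic losses can have spurious minima. Steps 1 and 2 turn their observation into a criterion for general losses. \citet{kmqs} vary the inner product and count complex critical points.

Theorem~\ref{thm:main} also has a model in differential geometry. Condition (c) is a Bregman version of the spherical two-piece property of \citet{banchoff}, and (e) resembles the Dupin condition for the largest principal curvature. \citet{thorbergsson} proved that compact embedded Dupin hypersurfaces with constant curvature multiplicities are taut. Our setting differs in that the constraint set is singular, multiplicities may vary, and only the first curvature is constrained.

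\section{The benign mirror maps}\label{sec:solutions}

\subsection{Existing results}\label{sec:existing}

The squared Frobenius norm is benign at every rank \citep{bh}, while weighted versions can fail to be \citep{sj}. The usual argument extends to any orthogonally invariant $\phi$. At a rank-$r$ SOSP $X$, the matrix $\nabla\phi(X)$ has the same rank and singular vectors as $X$. Rotating a singular pair of $X$ toward the top singular pair of $-G$ leaves $\phi$ unchanged, and the second-order condition along this curve gives $\norm{G}\leq\sigma_r(\nabla\phi(X))$. Hence $\nabla\phi(X)=\Proj_r(M)$, which also holds at rank-deficient SOSPs. By \eqref{eqn:value}, all SOSPs have the same value.

The substitution $X\mapsto PXQ^\top$, with $P,Q$ invertible, preserves benignity. One might expect these to be all the examples. We now show that they are not.

\subsection{A complete description at rank one}

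Let $\Psi(M)=\max_{\rank(X)\leq1}\{\inner{M}{X}-\phi(X)\}$.

\begin{theorem}\label{thm:rankone}
A mirror map $\phi$ is benign at rank one if and only if, for each $c>0$, there are invertible matrices $P_c,Q_c$ and a matrix $L_c$ such that
\begin{equation}\label{eqn:ball}
\{M:\Psi(M)\leq c\}=\{L_c+P_c^\top ZQ_c:\norm{Z}\leq1\}.
\end{equation}
In that case $\phi(ab^\top)=\sup_{c>0}\big\{|P_ca|\,|Q_cb|+a^\top L_cb-c\big\}$.
\end{theorem}

The center and bases can vary freely with the level. Take any smooth curve $(P_c,Q_c,L_c)$ that is sufficiently $C^2$-close to $(\sqrt{2c}\,I,I,0)$ and equals it outside $1\leq c\leq2$. Define $\phi^*(M)$ as the solution $c$ of $\fro{P_c^{-\top}(M-L_c)Q_c^{-1}}=1$, with $\phi^*(0)=0$. By the implicit function theorem, this is a $C^2$-small, compactly supported perturbation of $\frac12\fro{M}^2$. Its conjugate is a mirror map, and it satisfies \eqref{eqn:ball} by the equivalent form \eqref{eqn:gauge} below.

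The proof treats one level at a time. Define the \emph{level} of $X$ as $\phi^*(\nabla\phi(X))=\inner{\nabla\phi(X)}{X}-\phi(X)$. Along each ray $tX$ with $X\neq0$, it increases from $0$ to $\infty$ with positive derivative. Let
\[\nu_c(X)=\min_{t>0}\frac{\phi(tX)+c}{t}=\max_{\phi^*(M)\leq c}\inner{M}{X}.\]
The minimum is attained where $tX$ has level $c$. Hence $\nu_c$ is smooth away from $0$, and $\phi=\sup_{c>0}(\nu_c-c)$.

\begin{lemma}\label{lem:level}
Let $r=1$. If no tilt has a fold at a point of level $c$, then there are invertible $P,Q$ and a matrix $L$ such that
\begin{equation}\label{eqn:gauge}
\nu_c(ab^\top)=|Pa|\,|Qb|+a^\top Lb\quad\textnormal{for all }a,b.
\end{equation}
\end{lemma}

\begin{proof}
Write $\nu(a,b)=\nu_c(ab^\top)$. Fix unit vectors $a,b$. Let $X$ be the positive multiple of $ab^\top$ with level $c$, and let $M=\nabla\phi(X)-G$ with $G\in\mathcal{N}_X$. For rank-one $Y$ of level $c$,
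\[\f_M(tY)+c=\big[\phi(tY)+c-t\nu_c(Y)\big]+t\big[\nu_c(Y)-\inner{M}{Y}\big].\]
The first bracket is $(t-1)^2$ times a positive smooth function. The second vanishes, with its first derivative, at $Y=X$. So $X$ is a fold of $\f_M$ exactly when it is a fold of the second bracket. Multiplying that bracket by a positive smooth function does not affect this. By homogeneity, we may therefore look for a fold at the origin of
\[(x,w)\longmapsto\nu(a+x,b+w)-(a+x)^\top M(b+w),\qquad x\perp a,\ w\perp b.\]

The Hessian of this function has diagonal blocks $\partial_a^2\nu$ and $\partial_b^2\nu$, which are positive definite, as the case $G=0$ shows. Varying $G$ adds an arbitrary bilinear term $x^\top Gw$ and changes nothing else. Suppose that $\partial_a^2\nu(x,x)=\partial_b^2\nu(w,w)=1$. We can choose $G$ to make the Hessian equal to
\[(x',w')\longmapsto\partial_a^2\nu(x',x')+\partial_b^2\nu(w',w')-2\,\partial_a^2\nu(x,x')\,\partial_b^2\nu(w,w').\]
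This form is positive semidefinite with kernel $\R(x,w)$. Since there are no folds, the cubic Taylor term of $\nu$ vanishes at $(x,w)$.

Now let $a(\theta)$ and $b(\omega)$ run over great circles at unit speed, and regard $\nu$ as a function of $(\theta,\omega)$. Put $E=\nu_{\theta\theta}+\nu$ and $F=\nu_{\omega\omega}+\nu$. We have
\[\nu(a+sa',b+tb')=\sqrt{1+s^2}\sqrt{1+t^2}\;\nu(\theta+\arctan s,\,\omega+\arctan t).\]
The pure second derivatives in $s$ and $t$ are $E>0$ and $F>0$, and the cubic term is
\[\tfrac16E_\theta s^3+\tfrac12E_\omega s^2t+\tfrac12F_\theta st^2+\tfrac16F_\omega t^3.\]
It vanishes whenever $Es^2=Ft^2$. Separating its even and odd parts in $t$ gives
\[(EF^3)_\theta=0,\qquad(E^3F)_\omega=0.\]
Thus $E=q/p^3$ and $F=p/q^3$ for positive periodic functions $p(\theta)$ and $q(\omega)$. The identity $E_{\omega\omega}+E=F_{\theta\theta}+F$ becomes
\[p^3(p''+p)=q^3(q''+q).\]
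Both sides equal a constant $\lambda$, which is positive, as one sees at a minimum of $p$. This is the equation of \citet{pinney}. Differentiating it gives $(p^2)'''+4(p^2)'=0$, so $p^2$ is a positive definite quadratic form in $a(\theta)$. The same holds for $q^2$. The difference $\nu-pq/\lambda$ is annihilated by $\partial_\theta^2+1$ and by $\partial_\omega^2+1$, so it is bilinear. This proves \eqref{eqn:gauge} on every pair of planes.

It follows that $\nu(a,b)-\nu(-a,b)$ is bilinear on $\R^m\times\R^n$. The even part $\nu^+$ of $\nu$ in $a$ satisfies $\nu^+(a,b)\nu^+(\tilde a,\tilde b)=\nu^+(a,\tilde b)\nu^+(\tilde a,b)$, so it is a function of $a$ times a function of $b$. Each factor is a Euclidean norm on every plane, and hence is a Euclidean norm by the parallelogram law.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rankone}]
We have $\Psi(M)\leq c$ exactly when $\inner{M}{X}\leq\nu_c(X)$ for all rank-one $X$. The set of such $M$ contains $\{\phi^*\leq c\}$, so its support function equals $\nu_c$ on rank-one matrices. Hence \eqref{eqn:ball} and \eqref{eqn:gauge} are equivalent. Necessity and the formula for $\phi$ now follow from Lemma~\ref{lem:level}.

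For sufficiency we check Theorem~\ref{thm:main}(c). A local minimum at $0$ is global by \eqref{eqn:hlb}. Let $X\neq0$ be a local minimum of $\f_M$, with level $c$, so that $\f_M(X)=-c$. Every nearby rank-one $Y$ of level $c$ satisfies $\nu_c(Y)-\inner{M}{Y}=\f_M(Y)+c\geq0$. So $a^\top(M-L_c)b/(|P_ca|\,|Q_cb|)$ has a local maximum, equal to $1$, at $X$. Such a local maximum is a top singular pair of $P_c^{-\top}(M-L_c)Q_c^{-1}$, since any other singular pair can be improved by rotating it toward the top one. By \eqref{eqn:ball}, $\Psi(M)\leq c$, and $X$ is a global minimum.
\end{proof}

\subsection{Flexibility at higher ranks}

At rank one, a benign map is determined on the constraint set by finitely many functions of one variable. At higher ranks there is much more freedom.

\begin{theorem}\label{thm:flex}
Let $1\leq k\leq\min\{m,n\}-2$. Let $h$ be any smooth, compactly supported function on the manifold of rank-$k$ matrices, extended by zero to lower ranks. For all sufficiently small $\epsilon>0$ there is a mirror map $\phi$, with $\nabla^2\phi=I+O(\epsilon)$ uniformly, such that
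\begin{itemize}
\item $\phi(X)=\frac12\fro{X}^2+\epsilon h(X)$ whenever $\rank(X)\leq k$, and
\item $\phi$ is benign at every rank $r$ with $k<r<\min\{m,n\}$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. The idea is that degeneracy comes only from a tie between the last retained singular value and the first discarded one. The leading components can be deformed at will, provided that the rotational symmetry at this tie is kept.

For example, take $k=1$ and a nonzero $h$ with small support. Then $\nu_c=\sqrt{2c}\,\fro{\cdot}$ on an open set of rank-one rays. If \eqref{eqn:gauge} held for all $c$, analyticity would extend this equality to all rank-one rays and force $h=0$. So $\phi$ is benign at every rank except rank one.

\section{Application: exponential family PCA}\label{sec:appl}

Suppose that the columns of a data matrix are independent, and that column $j$ follows a minimal exponential family with natural parameter $X_j\in\R^m$ and cumulant function $\phi_j$. The negative log-likelihood is a tilt of $\phi(X)=\sum_j\phi_j(X_j)$, where $M$ holds the averaged sufficient statistics. Minimizing it under a rank constraint is the generalized PCA of \citet{cds}. This includes logistic and Poisson models, and softmax models with a reference class.

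\begin{theorem}\label{thm:expfam}
Let $\phi(X)=\sum_{j=1}^n\phi_j(X_j)$, where each $\phi_j$ is real analytic on $\R^m$ with positive definite Hessian. For any $1\leq r<\min\{m,n\}$, exactly one of the following holds.
\begin{itemize}
\item Up to affine terms, the $\phi_j$ are multiples of one quadratic form, and $\phi$ is benign.
\item Every neighborhood of $\nabla\phi(0)$ contains a nonempty open set of $M$ for which $\f_M$ has a non-global local minimum over matrices of rank at most $r$.
\end{itemize}
\end{theorem}

\begin{proof}
Proportional quadratics are benign by Section~\ref{sec:existing}. In general, normalize $\phi_j(0)=0$ and $\nabla\phi_j(0)=0$. All points used below are near $0$. By cutting off the Taylor remainder of each $\phi_j$ outside a small ball, we may assume $\alpha$-strong convexity. We return to the original functions when we use analytic continuation. Consider the rank-one problem on each pair of columns.

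\paragraph{Case 1: no pair has folds at arbitrarily small levels.}
Take any pair, say columns $1$ and $2$, and fix $a\neq0$. Let $\psi_j$ be the conjugate of $t\mapsto\phi_j(ta)$. The support function of $\{y\in\R^2:\psi_1(y_1)+\psi_2(y_2)\leq c\}$ is $b\mapsto\nu_c(ab^\top)$. By Lemma~\ref{lem:level}, this set is an ellipse for small $c$. Its points of horizontal and vertical tangency lie on the axes, so it is centered and axis-aligned.

Hence $\psi_1,\psi_2$ are even near $0$. We can solve $\psi_1(y_1)=s$ and $\psi_2(y_2)=t$ as $y_1^2=p(s)$ and $y_2^2=q(t)$, where $p,q$ are analytic with positive derivatives at $0$. The equation of the ellipse is
\[\frac{p(s)}{p(s+t)}+\frac{q(t)}{q(s+t)}=1.\]
Rescale $p,q$ so that $p'(0)=q'(0)=1$. Differentiating at $t=0$ and at $s=0$ gives $p'=p/q$ and $q'=q/p$. So $1/q-1/p$ is a constant $\lambda$, and
\[p'=1+\lambda p,\qquad q'=1-\lambda q.\]
By symmetry assume $\lambda\geq0$. For some $\mu>0$ we get $\psi_1'(y)=2\mu y/(1+\lambda\mu y^2)$ near $0$. Its inverse $y(t)=\frac{d}{dt}\phi_1(ta)$ therefore satisfies $t(1+\lambda\mu y^2)=2\mu y$ near $0$, and for all real $t$ by analyticity. If $\lambda>0$, this is impossible for large $t$. So $\lambda=0$, and $\phi_1,\phi_2$ are quadratic on every line through $0$. They thus equal their quadratic Taylor polynomials, and \eqref{eqn:gauge} shows that they are proportional.

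\paragraph{Case 2: some pair has folds at arbitrarily small levels.}
Call these columns $1$ and $2$, and fix a small $\delta>0$. By Lemma~\ref{lem:shrink} and \eqref{eqn:hlb}, some two-column tilt $M^0$ has a nondegenerate rank-one local minimum $X^0$, with gradient $G^0$, and a better rank-one point $X^1$. All four matrices can be taken arbitrarily small. We require $\fro{G^0}<\alpha\delta$.

We lift this example to rank $r$, first for $n=r+1$. By duality,
\[V(b):=\min_{Xb=0}\f_M(X)=-\min_{a\in\R^m}\phi^*(M+ab^\top).\]
In the two-column problem, let $b(s)$ traverse the unit circle with $X^0b(0)=0$. Write $V^0(s)$ for the value and $a(s)$ for the dual minimizer. Then $G^0=a(0)b(0)^\top$, and $V^0$ has a nondegenerate minimum at $0$.

Since $r-1\leq m-2$, we can choose orthogonal vectors $y_3,\dots,y_{r+1}$ of length $\delta$ that are orthogonal to $a(0)$ and $a'(0)$. Collect them in a matrix $Y$, and append the columns $M_j=\nabla\phi_j(y_j)$ to $M^0$. We have
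\[\phi_j^*(M_j+z_ja)=\phi_j^*(M_j)+z_j\inner{y_j}{a}+\tfrac12z_j^2\nabla^2\phi_j^*(M_j)(a,a)+O(|z_j|^3),\]
and $\inner{y_j}{a(s)}=O(s^2)$. Minimizing over $a$ gives, up to a constant and terms of order three in $(s,z)$,
\[V(b(s),z)=V^0(s)+\tfrac12(Yz)^\top W^{-1}(Yz)-\tfrac12\sum_jz_j^2\,\nabla^2\phi_j^*(M_j)\big(a(0),a(0)\big).\]
Here $W\preceq\alpha^{-1}I$ is the Hessian in $a$ of the two-column dual objective. The Hessian in $z$ is at least $(\alpha\delta^2-|a(0)|^2/\alpha)I\succ0$.

So $V$ has a strict local minimum, among lines, at $(b(0),0)$. The corresponding matrix is $X=[X^0,Y]$. Strictness forces its kernel to be exactly this line, so nearby matrices of rank $r$ have nearby kernels. Thus $X$ is a strict local minimum of $\f_M$, while $[X^1,Y]$ has a smaller value.

For $n>r+1$, pad both matrices and $M$ with zero columns. The conclusion persists because $\phi_j>0$ away from $0$. Finally, under small changes of $M$, a strict local minimum leaves a nearby local minimum, which is still not global. Since $M=O(\delta)$, the proof is complete.
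\end{proof}

\section{Discussion}

Whether a geometry supports the equivalence between factorized and projected methods is decided by a local third-order identity. At rank one this identity forces the singular value decomposition to reappear on each level set. For likelihoods with independent columns, it leaves only the Gaussian case.

For $r\geq2$ we have an exact criterion but no explicit list of its solutions, and Theorem~\ref{thm:flex} shows that any such list must involve arbitrary functions of many variables. A second open question is quantitative: if the identity in Theorem~\ref{thm:main}(e) holds only approximately, how much must the step size shrink for SOSPs to remain fixed points?

\appendix
\section{Additional proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:origin}]
This proof uses Lemma~\ref{lem:level}, which does not depend on Theorem~\ref{thm:main}. Assume $m\leq n$, and write $H=\nabla^2\phi(0)$.

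Call a positive definite form $H$ \emph{split} if $H(ab^\top,ab^\top)$ is a quadratic form in $a$ times a quadratic form in $b$. Write $H[v,b]$ for the matrix of $(a,a')\mapsto H(av^\top,a'b^\top)$. Then $H$ is split exactly when $H[v,b]=Q(v,b)R+K(v,b)$, with $Q,R$ positive definite and each $K(v,b)$ skew-symmetric. It is \emph{Kronecker} if also $K=0$. We use three elementary facts.
\begin{enumerate}
\item[(i)] A form is split, or Kronecker, if it is so on the tensor product of every pair of planes.
\item[(ii)] The Schur complement $H/\mathcal{T}$, obtained by minimizing over a subspace $\mathcal{T}$, is the inverse of the restriction of the form $H^{-1}$ to $\mathcal{T}^\perp$.
\item[(iii)] If one of the two dimensions is $2$, the inverse of a split form is split. Indeed, in suitable bases the form is $\left(\begin{smallmatrix}I&K\\-K&I\end{smallmatrix}\right)$, with inverse $\left(\begin{smallmatrix}S&-KS\\KS&S\end{smallmatrix}\right)$ for $S=(I+K^2)^{-1}$.
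\end{enumerate}

\paragraph{Step 1: reduction to rank one.}
Folds survive $C^3$-small changes of the function and of the chart of the manifold. To see this, keep the chart point fixed, choose a normal vector near $G$, and rescale it by a factor near $1$ so that the Hessian is again positive semidefinite and singular. The kernel remains a line, and the cubic term remains nonzero. Since $\epsilon^{-2}\phi(\epsilon X)\to\phi_0(X)$, the map $\phi_0$ has no folds.

Let $U\subset\R^m$ and $V\subset\R^n$ have dimension $r-1$, and put $\mathcal{T}_{U,V}=U\otimes\R^n+\R^m\otimes V$. In adapted bases, with $Z$ of rank one, the matrices
\[\begin{pmatrix}E&D\\C&Z+\epsilon C(I+\epsilon E)^{-1}D\end{pmatrix}\]
parametrize part of the rank-$r$ manifold, translated by $-\textnormal{diag}(I/\epsilon,0)$. For a quadratic loss, translation only changes the tilt. At $\epsilon=0$ we obtain the sum of $\mathcal{T}_{U,V}$ and the rank-one manifold in $\mathcal{T}_{U,V}^\perp$. After completing the square in $(E,C,D)$, any rank-one fold for $H/\mathcal{T}_{U,V}$ gives a fold on this set. It would persist for small $\epsilon$, so none exists. For a quadratic loss, $\nu_c$ is a multiple of its square root. Lemma~\ref{lem:level} therefore gives
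\begin{equation}\label{eqn:split}
H/\mathcal{T}_{U,V}\textnormal{ is split whenever }\dim U=\dim V=r-1.
\end{equation}
If $r=1$, then after a change of bases $\phi_0$ agrees with $\frac12\fro{\cdot}^2$ on the constraint set, so it is benign.

\paragraph{Step 2: $r=m-1$.}
By \eqref{eqn:split} and (i)--(iii), $H^{-1}$ is split. Change bases so that its value at $ab^\top$ is $|a|^2|b|^2$. Up to a constant, a tilt has the form $\frac12H(X-Y,X-Y)$. For unit $a$, its minimizer subject to $a^\top X=0$ is $X(a)=Y-H^{-1}(aa^\top Y)$, with value $\frac12|Y^\top a|^2$. A rank-$r$ SOSP equals $X(a)$ for its left null vector $a$. Since $X(\cdot)$ is smooth, $a$ is second-order stationary for this Rayleigh quotient, and hence minimizes it. So $\phi_0$ is benign.

\paragraph{Step 3: $r=2\leq m-2$.}
We show that $H$ is Kronecker. For a unit vector $u$, let $H_u=H/(u\otimes\R^n)$, a form on $u^\perp\otimes\R^n$, and let $p=m-1\geq3$. By \eqref{eqn:split},
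\[S_v(b):=H_u[b,b]-H_u[b,v]H_u[v,v]^{-1}H_u[v,b]\]
is a scalar multiple of a positive definite matrix $P_v$ of trace one that does not depend on $b$.

If $z\in\mathbb{C}^p$ and $z^\top P_vz=0$, the quadratic form $b\mapsto z^\top H_u[b,b]z$ factors through $b\mapsto H_u[v,b]z\in\mathbb{C}^p$. Since $p<n$, its determinant $\Delta(z)$ vanishes. The polynomial $\Delta$ is independent of $v$ and is positive at real $z\neq0$. The irreducible quadratic $z^\top P_vz$ divides it, so $P_v$ takes finitely many values. By continuity, $P_v=P$ is constant.

Restrict $H_u$ to $u^\perp\otimes F$ for a plane $F$. In every basis of $F$, the diagonal blocks of the inverse are multiples of $P^{-1}$, so that inverse is split. By (iii) and (i), $H_u$ is split. Write
\[H_u[v,b]=Q_u(v,b)R_u+K_u(v,b),\qquad R_u=H_u[e_1,e_1],\]
and use bases that are orthonormal for $R_u$ and $Q_u$. For orthonormal $v,b$ we have $S_v(b)=I-K_u(v,b)^\top K_u(v,b)$. Given $x\neq0$, the map $b\mapsto K_u(v,b)x$ from $v^\perp$ to $x^\perp$ has a kernel, since $n>p$. So every $x$ is an eigenvector of $P$, and $P$ is scalar. Consequently
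\[K_u(v,b)^\top K_u(v,b)=\kappa_u(v,b)\,I\quad\textnormal{for all }v,b.\]
As a function of the original variables, $\kappa_u(v,b)$ is polynomial in $(v,b)$, and analytic and even in $u$.

If $p$ is odd, skew-symmetric matrices are singular, so $K_u=0$. If $p$ is even, let $\textnormal{Pf}$ be the Pfaffian of $K_u(v,b)$ in an $R_u$-orthonormal basis of $u^\perp$, oriented by $u$. It is analytic, odd in $u$, and satisfies $\textnormal{Pf}^2=\kappa^{p/2}$.
\begin{itemize}
\item If $4$ divides $p$, analyticity gives $\textnormal{Pf}=\pm\kappa^{p/4}$ with one global sign. Then $\textnormal{Pf}$ is both even and odd in $u$, so $K_u=0$.
\item If $p/2$ is odd, unique factorization gives $\kappa_u=\ell^2$ for each fixed $u$, with $\ell(v,b)$ bilinear and alternating. The entries of $K_u$ are bilinear forms that vanish wherever $\ell$ does, so they are multiples of $\ell$.
\end{itemize}
Thus in these bases either $H_u=I$, or $H_u=I+J\otimes\Lambda$ with $J,\Lambda$ skew-symmetric and $J^2=-I$. In the second case,
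\[H_u^{-1}=I\otimes(I+\Lambda^2)^{-1}-J\otimes\Lambda(I+\Lambda^2)^{-1}.\]
By (ii) and (i), $H^{-1}$ is split. Moreover, the skew part $W$ of any block $H^{-1}[v,b]$ is zero or nondegenerate on each hyperplane $u^\perp$.

Suppose that $W(a,a')\neq0$. If $m$ is even, $W$ is degenerate and nonzero on any hyperplane containing $a,a'$. If $m$ is odd, the same is true of a hyperplane containing $a,a'$ and a nonzero null vector of $W$. Both are contradictions, so $W=0$. Hence $H^{-1}$ and $H$ are Kronecker.

\paragraph{Step 4: $2\leq r\leq m-2$.}
Apply Step 3 to $H/\mathcal{T}_{U,V}$ with $\dim U=\dim V=r-2$. This form satisfies \eqref{eqn:split} at rank two, since Schur complements can be taken in stages. By (ii) and (i), $H$ is Kronecker. So $\phi_0$ is the squared Frobenius norm in suitable bases, and is benign.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flex}]
Choose $0<\delta<1$ such that $\sigma_k>6\delta$ and $\sigma_1<1/\delta$ on the support of $h$. Define
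\[\rho(M,\lambda)=\max_{\rank(Z)\leq k}\big\{\inner{M}{Z}-\tfrac12\fro{Z}^2-\lambda h(Z)\big\}.\]
For small $|\lambda|$, two facts hold.
\begin{enumerate}
\item[(i)] On the compact set $\mathcal{U}=\{\sigma_{k+1}\leq2\delta,\ \sigma_k\geq3\delta,\ \sigma_1\leq3/\delta\}$, the maximizer $Z(M,\lambda)$ is unique and smooth. It is the only critical point within a fixed distance of $\Proj_k(M)$. This follows from the implicit function theorem, since the maximizer at $\lambda=0$ is unique and nondegenerate.
\item[(ii)] If $\sigma_k(M)\leq5\delta$ or $\sigma_1(M)\geq2/\delta$, then $\rho(M,\lambda)=\rho(M,0)$. Indeed, the inequality $\fro{M-Z}^2\geq\sum_i(\sigma_i(M)-\sigma_i(Z))^2$ shows that, at $\lambda=0$, every $Z$ in the support of $h$ is suboptimal by at least $\delta^2/2$.
\end{enumerate}

\paragraph{Construction.}
Let $\chi$ be smooth, with $\chi(0)=1$ and $\chi(t)=0$ for $t\geq\delta^2/2$. For $k<r\leq p:=\min\{m,n\}$, put
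\[t_r(M)=\tfrac12\sum_{k<i\leq r}\sigma_i(M)^2,\qquad\psi_r(M)=\rho\big(M,\epsilon\chi(t_r(M))\big)+t_r(M).\]
Outside the compact set $\mathcal{C}_r=\{t_r\leq\delta^2/2,\ \sigma_k\geq5\delta,\ \sigma_1\leq2/\delta\}$, we have $\psi_r(M)=\frac12\fro{\Proj_r(M)}^2$. The set $\mathcal{C}_p$ lies in the interior of $\mathcal{U}$, where $t_p$ is smooth. So $\psi_p-\frac12\fro{\cdot}^2$ is smooth, supported in $\mathcal{C}_p$, and $O(\epsilon)$ in $C^2$.

Let $\phi=\psi_p^*$. In the interior of $\mathcal{U}$,
\begin{equation}\label{eqn:grad}
\nabla\psi_p(M)=Z+\mu T,
\end{equation}
where $T=M-\Proj_k(M)$, $t=\frac12\fro{T}^2$, $Z=Z(M,\epsilon\chi(t))$, and $\mu=1-\epsilon\chi'(t)h(Z)$. Since $Z=\Proj_k(M)+O(\epsilon)$, the column spaces of $Z$ and $T$ are nearly orthogonal, as are their row spaces. The column and row spaces of $Z+\mu T$ are the corresponding direct sums. In particular, $\nabla\psi_p$ preserves rank.

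Let $\rank(X)\leq k$ and $M'=\nabla\phi(X)$. If $M'\in\mathcal{C}_p$, then $T=0$ and $X=Z(M',\epsilon)$, so $\phi(X)=\inner{M'}{X}-\rho(M',\epsilon)=\frac12\fro{X}^2+\epsilon h(X)$. Otherwise $X=M'$ and $h(X)=0$, and the same formula holds.

\paragraph{Benignity.}
Fix $k<r<p$. Let $X$ be a SOSP of $\f_M$, with $M'=\nabla\phi(X)$ and $G=M'-M$. We claim that
\[\psi_p(M')=\psi_r(M).\]
By \eqref{eqn:value}, all SOSPs then share one value, which must be the global minimum.

If $\rank(X)<r$, then $M=M'$ has rank below $r$, and the claim is immediate. Suppose that $\rank(X)=r$. If $M'\notin\mathcal{C}_p$, then $\phi=\frac12\fro{\cdot}^2$ near $X=M'$, and \eqref{eqn:hlb} gives $X=\Proj_r(M)$. So $M\notin\mathcal{C}_r$, and both sides equal $\frac12\fro{X}^2$.

Now let $M'\in\mathcal{C}_p$. Write $X=Z+\mu T$ as in \eqref{eqn:grad}, and let $\lambda=\epsilon\chi(t)$. The matrix $G$ annihilates the row and column spaces of $Z$ and $T$, and $\norm{G}\leq\delta+O(\epsilon)$ by \eqref{eqn:hlb}. Hence, for $0\leq\tau\leq1$, the matrix $M_\tau=M'-\tau G$ lies in the interior of $\mathcal{U}$ and satisfies $\Proj_k(M_\tau)=Z+O(\epsilon)$. The point $Z$ stays critical along this path. By (i), it stays the maximizer, so $\rho(M,\lambda)=\rho(M',\lambda)$.

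It remains to show that $t_r(M)=t$. The singular triples of $T$ are singular triples of every $M_\tau$, and the top $k$ singular values of $M_\tau-T$ exceed $\norm{T}$. So it suffices to prove $\sigma_{k+1}(M-T)\leq\sigma_{r-k}(T)$.

Suppose not. Since $M_0-T$ has rank $k$, there is a $\tau<1$ with $\sigma_{k+1}(M_\tau-T)=\sigma_{r-k}(T)$. Rotate the last singular pair of $T$ by an angle $\theta$ toward the tied pair. This gives matrices $T_\theta$ that consist of singular triples of $M_\tau$ and have the same singular values as $T$. Let $U,V$ be basis matrices for the column and row spaces of $X_\theta=Z+\mu T_\theta$, and put
\[M'_\theta=M_\tau V(U^\top M_\tau V)^{-1}U^\top M_\tau.\]
The inverse exists for small $\theta$, since at $\theta=0$ we have $U^\top M_\tau V=U^\top M'V$, and the two spaces are close to those of $M'$. The matrix $M'_\theta$ has rank $r$, equals $M'$ at $\theta=0$, and satisfies $M'_\theta-M_\tau\in\mathcal{N}_{X_\theta}$.

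For small $\theta$ it follows that $M'_\theta-\Proj_k(M'_\theta)=T_\theta$ and, by (i), that $Z(M'_\theta,\lambda)=Z$. By \eqref{eqn:grad}, $\nabla\phi(X_\theta)=M'_\theta$. So $X_\theta$ is a nonconstant curve of critical points of $\f_{M_\tau}$ through $X$. This contradicts the nondegeneracy given by Lemma~\ref{lem:shrink}, and proves the claim.
\end{proof}

\end{document}
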